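# A $K\log K$ Threshold for Bayesian Simple Regret in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $K$ of Bernoulli arms with a uniform prior, Komiyama, Ariu, Kato and Qin (2021) attain Bayesian simple regret $\frac{K-1}{K+1}\cdot\frac1T$ to leading order. This constant stays bounded as arms are added, so we ask what the additional arms cost. We determine the optimal regret up to a factor $1+o(1)$ under every joint growth of $K$ and $T$. There is a threshold at $T=K\log K$, above which the regret is $1/(T-K\log K)$. In a window of width $K(\log K)^{2/3}$, this formula is replaced by a profile built from Chernoff's sequential test for the sign of a Brownian drift. With infinitely many arms, the optimal regret is $\big(\log T+(\kappa+o(1))(\log T)^{1/3}\big)/T$ for a universal constant $\kappa>0$.

## 1 Introduction

A forecaster has $T$ draws with which to find a good arm among $K$, where $K=\infty$ is allowed. Arm $i$ gives a success with probability $\mu_i$ and a failure with probability $\theta_i=1-\mu_i$. The $\mu_i$ are independent with a known density $h$. The forecaster draws adaptively, may randomize, and finally recommends an arm $J$. The optimal Bayesian simple regret is
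$$R^*(K,T)=\inf_{\text{algorithms}}\mathbb E\Big[\sup_i\mu_i-\mu_J\Big].$$

For fixed $K$, Komiyama et al. (2021) proved that $TR^*(K,T)$ asymptotically lies between $C_{\rm opt}/4.8$ and $C_{\rm opt}$. Under the uniform prior their constant is $C_{\rm opt}=(K-1)/(K+1)$. Read literally, this says that a million arms are only about twice as hard as three. We ask how large the budget must be for this to be true, and what holds for smaller budgets.

### 1.1 Regularity condition

**Assumption 1.** The density $h$ is Lipschitz on $[0,1]$, and $h_1:=h(1)>0$.

The prior does not change with $K$ or $T$. The letters $C$ and $\gamma$ denote positive constants that depend only on $h$ and may change from line to line.

### 1.2 Main results

The answer involves a stopping problem. Under $\mathbb P_\delta$, let $W$ be a Brownian motion with unit variance and drift $\delta$. A *test* consists of a bounded stopping time $\tau$ and a decision $d\in\{\pm1\}$ made at time $\tau$. It may use an independent random seed. For $a\ge0$ and $c>0$, put
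$$V_D(a,c)=\inf_{(\tau,d)}\frac12\int_{-D}^D\mathbb E_\delta\big[|\delta|\mathbf 1\{d\delta<0\}+c(\tau-a)_+\big]d\delta,\qquad V=\sup_DV_D .$$
This is the problem of Chernoff (1961, 1965) with a flat prior, except that the first $a$ units of time are free. Define
$$c(x)=\frac{x^{3/2}}4,\qquad \Phi(u)=\int_0^\infty4xe^{-x}\,V(u,c(x))\,dx .$$
By Lemma 2 below, $\Phi$ is positive and continuous on $[0,\infty)$, $u\Phi(u)\to1$ as $u\to\infty$, and
$$\kappa:=\Phi(0)=2^{5/3}V(0,1).$$

**Theorem 1** (Optimal regret with many arms). *Let $n_T$ solve $n_T\log n_T=T$, and put*
$$n=\min(h_1K,n_T),\qquad u=\frac{T-n\log n}{n(\log n)^{2/3}}\ge0 .$$
*Under Assumption 1, as $\min(K,T)\to\infty$,*
$$R^*(K,T)=\frac1n-\frac1{h_1K}+(1+o(1))\,\frac{\Phi(u)}{n(\log n)^{2/3}}. \tag{1}$$

No relation between $K$ and $T$ is assumed. Substitution in (1) gives Table 1.

**Table 1.** Optimal regret under the uniform prior as $\min(K,T)\to\infty$.

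| Regime | $R^*(K,T)$ |
|---|---|
| $T-K\log K\gg K(\log K)^{2/3}$ | $\sim 1/(T-K\log K)$ |
| $T=\lceil K\log K+uK(\log K)^{2/3}\rceil$, $u\ge0$ fixed | $\sim\Phi(u)(\log K)^{1/3}/T$ |
| $T\sim\beta K\log K$, $0<\beta<1$ | $\sim(1-\beta)(\log K)/T$ |
| $K=\infty$ | $\big(\log T+(\kappa+o(1))(\log T)^{1/3}\big)/T$ |

Thus the prediction $TR^*\to1$ suggested by $C_{\rm opt}$ holds exactly when $T/(K\log K)\to\infty$. The last row is the same for every prior satisfying Assumption 1.

### 1.3 Intuitive derivation of the bound

This subsection is heuristic and uses the uniform prior.

- **Screening costs $K\log K$.** An arm begins with $k$ successes with probability $1/(k+1)$. Drawing each arm until its first failure, up to almost $K$ times, therefore takes about $K\log K$ draws. Write $T=K(\log K+s)$ with $s\geq0$, and measure time in units of $K$ draws.
- **The remaining budget resolves a near tie.** The best value of $x=K\theta$ has density $e^{-x}$. With $y=\sqrt x$, comparing the best two arms amounts to observing a Brownian motion whose drift $\delta$ is their gap in $y$. A mistake costs $2y\delta/K$, and $(x,\delta)$ has density $2ye^{-x}$ near $\delta=0$.
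- **Time can be bought.** Leaving a fraction $f$ of the arms unscreened frees $f\log K$ units of time and adds regret $fx^2/(2K)$. The forecaster can make this trade after seeing that a comparison is hard.

The regret should therefore be $K^{-1}\int4xe^{-x}V(s,c(x)/\log K)\,dx$. Brownian scaling turns this into the last term of (1).

### 1.4 Related work

**Bayesian fixed-budget identification.** The closest work is Komiyama et al. (2021). We take from it the principle that two-way near ties determine the regret while three-way ties are negligible. Atsidakou et al. (2022) and Huang, Hou and Tan (2026) study the Bayesian error probability for Gaussian arms. These works do not treat the joint limit in Theorem 1.

**Infinitely many arms.** Discarding an arm at an early failure is central to Berry et al. (1997) and Bonald and Proutière (2013), who minimize cumulative regret. For simple regret with priors like ours, Carpentier and Valko (2015, Corollary 1) give a high-probability upper bound $O(\mathrm{polylog}(T)/T)$ and a lower bound of order $1/T$. For Bernoulli arms, Theorem 1 identifies the logarithm, its constant and the next term. Gong and Sellke (2023) obtain sharp results for a different objective, the probability of missing a fixed quantile.

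**Sequential testing.** The stopping problem with $a=0$ was studied by Chernoff (1961, 1965) and Bather (1962). Related diffusion problems appear in selection with sampling costs (Chick and Frazier, 2012; Adusumilli, 2022). There the cost per observation is part of the model, whereas here it arises from the unscreened arms. Our elimination subroutine follows Even-Dar, Mannor and Mansour (2006).

## 2 Proposed Algorithm: Screening and Three-Wave Exploration

We first pass to a problem in which screening has a deterministic price. The same problem is used for the lower bound. All lemmas are proved in the appendix.

### 2.1 The priced problem

Fix an integer $M\ge0$. An arm has *passed* once its first $M$ draws have all been successes. Put
$$p_k=\mathbb E\mu_1^k,\qquad b_M=h_1/p_M,\qquad \psi_k=(p_0+\dots+p_{k-1})/p_k .$$

The *priced problem* $(M,m,L,s)$, with $s\ge0$, is defined as follows. Let $N=mb_M$.

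- There are $m$ arms. Their failure probabilities $x_k/N$ are independent, each with the posterior law of an arm that has just passed.
- An arm must be *opened* before it is drawn or recommended. Arms are opened in the order $1,2,\dots$, and $Q$ denotes the number eventually opened.
- The budget is $L+s$. A draw costs $1/N$, and an opening costs $L/m$.

Let $g/m$ be the density of $x_k$, and put $y_k=\sqrt{x_k}$. Let $x_{(1)}<x_{(2)}$ be the two smallest values, $k^*$ the index of the smallest, and $\Delta=x_{(2)}-x_{(1)}$.

A sequence of priced problems is *regular* if
$$m\ge L\to\infty,\qquad \log m\le(s+L^{2/3})^{o(1)},\qquad s/L^{2/3}\to\bar u\in[0,\infty].$$
Put $r=L^{2/3}$ if $\bar u<\infty$, and $r=s$ otherwise. Put also
$$\ell=\log(mr)=r^{o(1)},\qquad \rho(L,s)=L^{-2/3}\Phi(sL^{-2/3}).$$

**Lemma 2** (The profile). *We have $V(a,c)\le c^{2/3}V(0,1)<\infty$, and $V(1,c)\uparrow1/4$ as $c\to\infty$. The function $\Phi$ is positive, continuous and nonincreasing, with $\Phi(0)=2^{5/3}V(0,1)$ and $u\Phi(u)\to1$ as $u\to\infty$.*

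Hence $r\rho(L,s)$ tends to $\Phi(\bar u)$ if $\bar u<\infty$, and to $1$ otherwise.

**Lemma 3** (The screened prior). *We have $p_k=h_1/(k+1)+O((k+1)^{-2})$ and $b_M\asymp M+1$. Uniformly in $M$,*
$$g\le C,\qquad |g(x)-1|\le Cx/m,\qquad \mathbb P(x_1>x)\le e^{-\gamma x/m},$$
*and $\mathbb Ex_{(1)}=1+O(1/m)$, $\mathbb Ex_{(2)}^2\le C$. If $m'\sim m\to\infty$, the joint density of the two smallest of $x_1,\dots,x_{m'}$ at $x<x'$ is at most $Ce^{-\gamma x'}$ and converges locally uniformly to $e^{-x'}$.*

### 2.2 Choice of parameters

Put $\lambda=\log n$, $s_0=T/n-\lambda$ and $\rho_0=\rho(\lambda,s_0)$. The last term of (1) is then $(1+o(1))\rho_0/n$. It suffices to prove (1) along a subsequence of any given sequence. We may therefore assume that one of the following cases holds throughout, and that $s/L^{2/3}$ has a limit.

**Large budget:** $s_0>\exp((\log\lambda)^2)$. Here $n=h_1K$. Take $M=0$, $m=K$ and $L=\lambda$, so that $N=n$. With either $s=s_0$ or $s=s_0+\lambda$, the sequence is regular and $\rho(L,s)\sim\rho_0$.

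**Moderate budget:** $s_0\le\exp((\log\lambda)^2)$. Put
$$\omega=e^{(\log\lambda)^3},\quad \alpha=\omega^{-1/4},\quad M=\lfloor n/\omega\rfloor,\quad L=\psi_M/b_M,$$
$$\tilde n=\min(h_1K,T/L),\qquad s=T/\tilde n-L .$$
Let $m$ be either
$$m_-=\lfloor(1-\alpha)\tilde n/b_M\rfloor\quad\text{or}\quad m_+=\lceil(1+\alpha)\tilde n/b_M\rceil .$$
Counted in draws, an opening costs $\psi_M$. The budget is $mb_MT/\tilde n$ draws, which is at most $(1-\alpha)T$ for $m_-$ and at least $(1+\alpha)T$ for $m_+$.

By Lemma 3, $L=\log M+O(1)$, so eventually $0\le\lambda-L=O((\log\lambda)^3)$.

- If $h_1K\le n_T$, then $\tilde n=n$ and $s=s_0+\lambda-L$.
- Otherwise $s_0=0$, $\rho_0\asymp\lambda^{-2/3}$, $n\le\tilde n\le n\lambda/L$ and $0\le s\le\lambda-L$.

In both cases $m\sim\omega$, while $T/n$ and $1/\rho_0$ are $\omega^{o(1)}$. So the sequence is regular, and Lemmas 2 and 3 give
$$\rho(L,s)\sim\rho_0,\quad \frac1N=\frac{1+o(\rho_0)}n,\quad \mathbb Ex_{(1)}=1+o(\rho_0),\quad \mathbb E\inf_i\theta_i=\frac1{h_1K}+o\Big(\frac{\rho_0}n\Big). \tag{2}$$
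The last estimate uses Lemma 3 with $M=0$ and $m=K$. It is trivial when $K=\infty$.

Call an arm *clean* if it has had $k<M$ draws, all of them successes, and give it potential $\psi_k$. A passed arm has potential $\psi_M$, and any other arm has potential $0$. Let $\Psi_t$ be the total potential after $t$ draws. Let $U_t$ be the number of those draws that were made on clean arms.

**Lemma 4** (The price of screening). *In the moderate case, for any algorithm, the following hold with probability $1-O(n^{-2})$.*

1. *$|\Psi_t-U_t|\le\alpha T/2$ for all $t\le T$.*
2. *If $K<\infty$, the number of arms that would pass if drawn $M$ times lies between $(1-\alpha)h_1K/b_M$ and $(1+\alpha)h_1K/b_M$.*

### 2.3 Three-wave exploration procedure

The algorithm for the priced problem uses two subroutines.

**Elim$(\mathcal A,t)$.** For $j=\lceil\log_2(mt)\rceil,\dots,1,0$, and as long as $|\mathcal A|>1$, do the following.

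1. Put $t_j=2^{-j}t$ and $w_j=\ell/\sqrt{t_j}$.
2. Draw each arm of $\mathcal A$ afresh $\lceil Nt_j\rceil$ times. If it has $F$ failures, put $\hat y=(NF/\lceil Nt_j\rceil)^{1/2}$.
3. Keep the arms with $\hat y\le\min\hat y+2w_j$.

The second subroutine compares two arms. Write $\delta=\sqrt r\,|y_1-y_2|$, let $r\tau$ be the budget it spends, and let "err" be the event that it returns the worse arm.

**Lemma 5** (Duel). *Fix $a\ge0$ and $\epsilon>0$. There are a constant $\bar A$, an integrable function $\Gamma$, and, for each $c>0$, a procedure $\mathrm{Duel}_c$ and a function $\varrho_c$ with the following properties.*

1. *Far enough along the sequence, $\tau\le\bar A$, and $\delta\,\mathbb P(\mathrm{err})+\mathbb E\tau\le\Gamma(\delta)$ for all $c$ and all pairs with $\delta\le\sqrt r$.*
2. *For fixed $\min(y_1,y_2)>0$ and fixed $\delta>0$, $\limsup\{\delta\,\mathbb P(\mathrm{err})+c\,\mathbb E(\tau-a)_+\}\le\varrho_c(\delta)$.*
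3. *$\int_0^\infty\varrho_c\le V(a,c)+\epsilon(1+c)$.*

**Algorithm 1** (for $\bar u<\infty$, so that $L=r^{3/2}$). Fix $\epsilon>0$, take $a=\bar u$, and put $c_\epsilon(x)=c(\epsilon\lfloor x/\epsilon\rfloor+\epsilon)$. Use the reserves and caps
$$(B_1,B_2,B_3)=(r^{1.1},r^{0.8},r^{0.45}),\qquad (t^{(1)},t^{(2)},t^{(3)})=(r^{0.8},r^{0.7},r^{0.4}).$$
In wave $i=1,2,3$:

1. Open as many further arms as possible while leaving a budget of at least $B_i$.
2. Run Elim with cap $t^{(i)}$ on these arms, together with the previous winner if $i>1$.
3. If $i=1$ and exactly two arms survive, choose the winner by $\mathrm{Duel}_{c_\epsilon(\hat x)}$, where $\hat x=\min\hat y^2$ in the last round. Otherwise let any survivor win.

Recommend the last winner.

If $\bar u=\infty$, we use a single wave. Open all arms and run Elim with cap $r^{0.8}$. If exactly two survive, draw each $\lceil N(r-r^{0.9})/2\rceil$ times and recommend one with the fewest failures in these draws. Otherwise recommend any survivor.

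In both versions, if a draw would exceed the budget, stop and recommend arm 1.

### 2.4 Regret analysis

**Proposition 6** (Priced upper bound). *Along a regular sequence, $\inf\mathbb E[x_J-x_{(1)}]\le(1+o(1))\rho(L,s)$.*

Wave 1 opens a deterministic number $m'\sim m$ of arms. Let $x_*$ be their smallest value. Let $\mathcal S$ be the event that

- every estimate made by Elim satisfies $|\hat y-y|\le w_j$;
- $x_*\le\ell^2$;
- for every $z\ge\ell$, at most $C_0z^2$ of the $m$ arms have $y_k\le z$.

Here $C_0$ is a sufficiently large constant. In wave $i$, let $Z_i$ be the cost of Elim. Let $X_i$ be the largest $x$ among its survivors minus the smallest $x$ among its inputs.

**Lemma 7** (Elimination).

1. *$\mathbb E[(1+\max_kx_k^2)\mathbf 1_{\mathcal S^c}]=o(1/r)$.*
2. *Suppose that wave $i$ has cap $t$ and opens at most $\phi m$ arms. On $\mathcal S$, its best input survives, $Z_i\le r^{o(1)}t$ and $X_i\le r^{o(1)}t^{-1/2}$. Moreover,*
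$$\mathbb E[Z_i\mathbf 1_{\mathcal S}]\le r^{o(1)}(1+\phi\sqrt t),\qquad \mathbb E[X_i\mathbf 1_{\mathcal S}]\le r^{o(1)}\phi/t .$$
3. *The probability that $\mathcal S$ holds and an arm other than the best two of wave 1 survives that wave is at most $r^{-0.8+o(1)}$.*

For $\eta\ge0$, define
$$\varphi_\eta(x)=\int_0^{(x-\eta)_+}(x-z)g(z)\,dz .$$
This function is nondecreasing and at most $Cx^2$. It converges locally uniformly to $x^2/2$ as $m\to\infty$ and $\eta\to0$.

*Proof of Proposition 6.* First let $\bar u<\infty$. On $\mathcal S$, the draws of wave $i$ cost $o(B_i)$, so the budget is never exceeded. Since an opening costs at most $1$, waves 2 and 3 open fractions at most $(B_1+1)/L$ and $(B_2+1)/L$ of the arms. Lemma 7 gives
$$\mathbb E[(X_2+X_3)\mathbf 1_{\mathcal S}]\le r^{-1.1+o(1)},\qquad \mathbb E[(Z_1+Z_2)\mathbf 1_{\mathcal S}]\le r^{0.4+o(1)}. \tag{3}$$

Let $J_1$ be the first winner. On $\mathcal S$,
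$$x_J-x_{(1)}\le(x_{J_1}-x_*)+X_2+X_3+\sum_{k>Q}(x_*-x_k)_+ .$$
For $k>m'$, the pair $(\mathbf 1\{Q<k\},x_*)$ is independent of $x_k$. The last sum therefore has mean $\mathbb E[(1-Q/m)\varphi_0(x_*)]$.

If $Q<m$, less than $B_3+1$ remains after the openings of wave 3. Thus, on $\mathcal S$,
$$(1-Q/m)L\le(r\tau-s)_++Z_1+Z_2+B_3+1,$$
where $\tau=0$ if there is no duel. Also $\varphi_0(x_*)\le C\ell^4$ on $\mathcal S$, and $B_3/L=r^{-1.05}$. By (3) and Lemma 7(1),
$$\mathbb E[x_J-x_{(1)}]\le\mathbb E\Big[\mathbf 1_{\mathcal S}\Big\{x_{J_1}-x_*+\frac{\varphi_0(x_*)}L(r\tau-s)_+\Big\}\Big]+o(1/r). \tag{4}$$

The expression in braces vanishes if only one arm survives wave 1. It is at most $r^{-0.4+o(1)}$ on $\mathcal S$, so the event in Lemma 7(3) contributes at most $r^{-1.2+o(1)}$.

What remains is contained in the event $\mathcal D$ that the wave-1 estimates are accurate and its survivors are its best two arms. This event is determined before the duel. Write $x=x_*$ and $y=\sqrt x$, and let $y'=y+\delta/\sqrt r$ be the value of the second arm. On $\mathcal D$ we have $\delta\le\sqrt r$ and $|\sqrt{\hat x}-y|\le w_0\to0$. Let $f$ be the joint density from Lemma 3. Then $r$ times the contribution of $\mathcal D$ is at most
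$$\iint 2y'f(x,y'^2)\;\mathbb E\Big[\mathbf 1_{\mathcal D}\big\{(y+y')\delta\mathbf 1_{\rm err}+\varphi_0(x)(\tau-s/r)_+\big\}\Bigm|x,\delta\Big]\,d\delta\,dx. \tag{5}$$

By Lemma 5(1), the integrand is dominated by $C(1+x)^3e^{-\gamma x}\Gamma(\delta)$. If $x\notin\epsilon\mathbb Z$, the index of the duel is eventually $c_\epsilon(x)\ge c(x)$. The upper limit of the integrand is then at most $4xe^{-x}\varrho_{c_\epsilon(x)}(\delta)$. The reverse Fatou lemma gives
$$\limsup r\,\mathbb E[x_J-x_{(1)}]\le\int_0^\infty4xe^{-x}\big\{V(\bar u,c_\epsilon(x))+\epsilon(1+c_\epsilon(x))\big\}dx .$$
We have $V(a,c')\le(c'/c)V(a,c)$ for $c'\ge c$. By Lemma 2 and dominated convergence, the right side tends to $\Phi(\bar u)$ as $\epsilon\to0$.

Now let $\bar u=\infty$. On $\mathcal S$ the budget suffices, and (4) and (5) hold without the terms in $\varphi_0$. By (8) and (9) in Appendix A, the final comparison errs with probability at most $4e^{-\delta^2/16}$, and this probability converges to the standard normal tail $\bar F(\delta)$. The upper limit is therefore at most
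$$\int_0^\infty4xe^{-x}dx\int_0^\infty\delta\bar F(\delta)\,d\delta=1.\qquad\square$$

*Proof of the upper bound in Theorem 1.* In the large case, run the priced algorithm with $s=s_0$ on the actual arms. It uses at most $T$ draws and has regret at most $(1+o(1))\rho_0/n$.

In the moderate case, take $m=m_-$. Implement each opening by drawing fresh arms one at a time, discarding each at its first failure, until one passes. With unlimited arms and draws, this reproduces the priced problem exactly.

Consider the event of Lemma 4. At least $m_-$ of the $K$ arms would pass, so the arms do not run out. Since $\psi_k$ is increasing, $\Psi_t$ is at most $\psi_M$ times the number of openings begun. Thus, at every time $t\le T$ reached by the run, the number of draws exceeds the priced spending, counted in draws, by at most $\alpha T/2$. It is therefore at most $(1-\alpha/2)T$, and the run ends within the budget.

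If the arms or the draws do run out, recommend any arm. We obtain
$$\mathbb E\theta_J\le\frac{\mathbb Ex_{(1)}+(1+o(1))\rho(L,s)}N+O(n^{-2}),$$
and (2) completes the proof. $\square$

## 3 Lower Bound of Bayesian Simple Regret

### 3.1 Lower bound in the priced problem

We now allow a priced algorithm to give no recommendation, written $J=0$.

**Proposition 8** (Priced lower bound). *Along a regular sequence, $\inf\mathbb E[\Delta\mathbf 1\{J\ne k^*\}]\ge(1-o(1))\rho(L,s)$.*

The proof charges the regret from unopened arms to the draws of the best two arms, and then applies the following lemma.

**Lemma 9** (Two arms). *Fix $x,D,c>0$ and $a\ge0$. Let two arms have failure probabilities $(x\mp\delta\sqrt{x/r})/N$. Consider randomized adaptive procedures that make a random number $Nr\tau$ of draws and then output $d\in\{\pm1\}$. As $N,r\to\infty$,*
$$\liminf\ \inf\ \frac12\int_{-D}^D\mathbb E_\delta\big[|\delta|\mathbf 1\{d\delta<0\}+c(\tau-a)_+\big]d\delta\ge V_D(a,c).$$

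*Proof of Proposition 8.* Put $\eta=r^{-1/4}$. An unopened arm cannot be recommended, so
$$\mathbb E[\Delta\mathbf 1\{J\ne k^*\}]\ge\mathbb E[\Delta\mathbf 1\{\Delta>\eta,\ k^*>Q\}]+\mathbb E[\Delta\mathbf 1\{\Delta\le\eta,\ J\ne k^*\}].$$
The event $\{Q<k\}$ and the values $(x_j)_{j\ne k}$ are jointly independent of $x_k$. Integrating out $x_k$ shows that the first term equals
$$\frac1m\sum_k\mathbb E\Big[\mathbf 1\{Q<k\}\,\varphi_\eta\big(\min_{j\ne k}x_j\big)\Big]\ge\mathbb E[(1-Q/m)\varphi_\eta(x_{(1)})].$$
Let $r\tau_{ij}$ be the budget spent on draws of arms $i$ and $j$. For every pair, the budget constraint gives
$$1-Q/m\ge(r\tau_{ij}-s)_+/L .$$

Fix $A,D>1$. For $i<j$, write $x_i=x-\delta\sqrt{x/r}$ and $x_j=x+\delta\sqrt{x/r}$. Let $E_{ij}$ be the event that $x\in[1/A,A]$, $|\delta|\le D$, and all other values exceed $x+\eta$. For large $r$ these events are disjoint, and on each of them $\Delta=2|\delta|\sqrt{x/r}\le\eta$. Hence
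$$\mathbb E[\Delta\mathbf 1\{J\ne k^*\}]\ge\sum_{i<j}\mathbb E\Big[\mathbf 1_{E_{ij}}\Big\{\Delta\mathbf 1\{J\ne k^*\}+\frac{\varphi_\eta(x_{(1)})}L(r\tau_{ij}-s)_+\Big\}\Big].$$

By Lemma 3, the density of $(x,\delta)$ on $E_{ij}$ is $(1+o(1))\,2m^{-2}\sqrt{x/r}\,e^{-x}$, uniformly. Put $d=1$ if $J=i$, and $d=-1$ otherwise. Then $d\delta<0$ implies $J\ne k^*$. It follows that $r\,\mathbb E[\Delta\mathbf 1\{J\ne k^*\}]$ is at least $1-o(1)$ times the average over pairs of
$$\int_{1/A}^A4xe^{-x}\,\frac12\int_{-D}^D\mathbb E\Big[|\delta|\mathbf 1\{d\delta<0\}+\frac{r^{3/2}}Lc(x)\Big(\tau_{ij}-\frac sr\Big)_+\Bigm|E_{ij},x,\delta\Big]d\delta\,dx. \tag{6}$$

Given $E_{ij}$, $x$ and $\delta$, the law of the other arms does not depend on $\delta$. For fixed $x$ they can therefore be treated as internal randomization, and Lemma 9 applies to the inner integral.

If $\bar u<\infty$, then $r^{3/2}=L$, and $s/r\le a$ eventually for any $a>\bar u$. By Fatou's lemma, the lower limit of the average of (6) is at least $\int_{1/A}^A4xe^{-x}V_D(a,c(x))\,dx$. Letting $A,D\to\infty$ and then $a\downarrow\bar u$ gives $\Phi(\bar u)$.

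If $\bar u=\infty$, then $s/r=1$ and $r^{3/2}/L\to\infty$. The same argument gives the lower limit $4V(1,c)$ for every fixed $c$. This tends to $1$ as $c\to\infty$, by Lemma 2. $\square$

### 3.2 Lower bound in the original problem

*Proof of the lower bound in Theorem 1.* In the large case, take $s=s_0+\lambda=T/n$. A priced algorithm can open all $K$ arms and then imitate any algorithm with $T$ draws. Proposition 8 gives the claim.

In the moderate case, take $m=m_+$ and fix an algorithm for the original problem, with recommendation $\hat J$. A priced algorithm simulates it as follows.

- Rewards of arms that have not passed are generated privately from the posterior predictive law.
- When an arm passes, the next priced arm is opened and supplies all further rewards of that arm.
- If the priced arms or the priced budget run out, or if $\hat J$ has not passed, the output is $J=0$. Otherwise the output is the priced arm corresponding to $\hat J$.

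When an arm passes, its conditional law is exactly that of a new priced arm, independently of the other arms. So the two runs can be coupled to agree, including the parameters of the passed arms, until the simulation runs out.

On the event of Lemma 4, it does not run out. Indeed, suppose that $Q$ arms have passed and that $Y$ draws have been made on passed arms. Then
$$Q\psi_M+Y\le\Psi_t+Y\le U_t+Y+\alpha T\le(1+\alpha)T .$$
Together with Lemma 4(2), this also gives $Q\le(1+\alpha)\min(T/L,h_1K)/b_M\le m_+$.

We next show that a recommendation that has not passed is almost always poor. Put $A=\omega^{1/4}$. A clean arm has posterior density at most $CM$, so
$$\mathbb P(\hat J\text{ is clean},\ N\theta_{\hat J}\le A)\le CAM/N=O(\omega^{-3/4}).$$
At most $T$ arms are ever drawn. Each of them, when first drawn, has probability at most $CM(A/N)^2$ of both satisfying $N\theta\le A$ and failing within its first $M$ draws. So such an arm appears with probability at most $CTMA^2/N^2=\omega^{-1/2+o(1)}$. Finally, $\mathbb P(x_{(2)}>A)\le C\omega^{-1/2}$.

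Therefore, outside an event $\mathcal B$ of probability at most $\omega^{-1/2+o(1)}$,
$$N\theta_{\hat J}\ge x_{(1)}+\Delta\mathbf 1\{J\ne k^*\}.$$
The right side is at most $x_{(2)}$. By the Cauchy–Schwarz inequality, $\mathbb E[x_{(2)}\mathbf 1_{\mathcal B}]\le\omega^{-1/4+o(1)}=o(\rho_0)$. Proposition 8 and (2) now give
$$\mathbb E\theta_{\hat J}\ge\frac{1+(1-o(1))\rho_0}n .$$
Subtracting $\mathbb E\inf_i\theta_i$ completes the proof. $\square$

## 4 Conclusion and Discussion

Under the uniform prior, additional arms act as a deduction of $K\log K$ draws from the budget, which a limit with fixed $K$ cannot detect. Near the threshold, the forecaster trades unscreened arms against time spent on a near tie. This trade produces the exponent $2/3$ and the second term in the infinite-armed regret.

Theorem 1 does not cover bounded $K$ or priors with $h(1)=0$. We know no closed form for $\kappa$ or $\Phi$. Several error terms decay only as small powers of $\log K$, so Algorithm 1 establishes attainability and is not tuned for practical use.

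## Appendix A: General Lemmas

Let $F$ be a binomial variable. The Chernoff bound and the inequality $d_{\rm KL}(p,q)\ge(\sqrt p-\sqrt q)^2$ give the following bound (compare Okamoto, 1959):
$$\mathbb P\big(|\sqrt F-\sqrt{\mathbb EF}|\ge z\big)\le2e^{-z^2}. \tag{7}$$

For two priced arms, put $\delta=\sqrt r(y_2-y_1)$, now with its sign. A *block of length $v$* draws each arm $\lceil Nrv/2\rceil$ times and reports $G=\sqrt2(\sqrt{F_2}-\sqrt{F_1})$, where $F_i$ counts the failures of arm $i$. It takes time $v'=2\lceil Nrv/2\rceil/(Nr)$, which lies in $[v,2v]$ when $Nrv\ge2$. By (7),
$$\mathbb P\big(|G-\delta\sqrt{v'}|\ge z\big)\le4e^{-z^2/8}. \tag{8}$$
If $\min(y_1,y_2)>0$, $\delta$ and $v$ are fixed and $N,r\to\infty$, the central limit theorem and the delta method give
$$G\Rightarrow\mathcal N(\delta\sqrt v,1). \tag{9}$$
An increment of $W$ over time $v$, divided by $\sqrt v$, also satisfies (8), with $v'=v$.

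For integers $j_1\geq j_0\geq1$, the *pretest* $(j_0,j_1)$ runs fresh blocks of length $4^{-j}$ for $j=j_1,j_1-1,\dots,j_0$. At the first block with $|G|\ge j$, it stops and reports the sign of $G$. Put
$$q_j(\delta)=4e^{-(2^{-j}|\delta|-j)_+^2/8},\qquad e_{j_0}(\delta)=\sum_{j\ge j_0}\Big[2\cdot4^{-j}q_{j+1}(\delta)+4|\delta|e^{-(j+2^{-j}|\delta|)^2/8}\Big].$$

**Lemma 10** (Pretest). *Suppose that the blocks satisfy (8) with $v'\in[v,2v]$, and that $|\delta|\le2^{j_1}$. Then the pretest is inconclusive with probability at most $q_{j_0}(\delta)$, and*
$$|\delta|\,\mathbb P(\text{wrong sign})+\mathbb E[\text{time}]\le e_{j_0}(\delta).$$
*Moreover, $\int_{\mathbb R}e_{j_0}$ is finite and tends to $0$ as $j_0\to\infty$.*

*Proof.* By (8), block $j$ is inconclusive with probability at most $q_j$, and gives the wrong sign with probability at most $4e^{-(j+2^{-j}|\delta|)^2/8}$. A block $j<j_1$ is run only if block $j+1$ was inconclusive. For $j=j_1$ we have $q_{j+1}=4\ge1$. Summing over $j$ proves the bound. Finally, $\int e_{j_0}\le C\sum_{j\ge j_0}(j2^{-j}+4^je^{-j^2/8})$. $\square$

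**Proof of Lemma 2.** Apply the pretest $(1,j_1)$ to $W$, with $2^{j_1}\ge D$, and decide arbitrarily if it is inconclusive. This gives $V(0,1)\le\int(e_1+|\delta|q_1)<\infty$.

Brownian scaling gives
$$V(a,c)=zV(za,cz^{-3/2})\qquad(z>0). \tag{10}$$
In particular, $V(a,c)\le V(0,c)=c^{2/3}V(0,1)$. Integration gives $\Phi(0)=2^{5/3}V(0,1)$.

The function $V$ is nonincreasing in $a$ and nondecreasing in $c$. For $z\ge1$, (10) therefore gives $V(za,c)\le V(a,c)\le zV(za,c)$, so $V$ is continuous at every $a>0$. It is also lower semicontinuous in $a$, being a supremum of the Lipschitz functions $V_D$. With monotonicity, this gives continuity at $a=0$. By dominated convergence, $\Phi$ is continuous.

Among decisions made by time $A$, the sign of $W_A$ minimizes the error part of the risk. That part then equals $\int_0^D\delta\bar F(\delta\sqrt A)\,d\delta$, which increases to $1/(4A)$ as $D\to\infty$. In particular, $V(1,c)\le1/4$.

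Now take $a=1$. A test with risk at most $1$ satisfies $\frac12\int_{-D}^D\mathbb P_\delta(\tau>1+z)\,d\delta\le1/(cz)$. Cutting it off at time $1+z$ raises its error part by at most $D/(cz)$. Hence
$$V_D(1,c)\ge\int_0^D\delta\bar F(\delta\sqrt{1+z})\,d\delta-\frac D{cz}.$$
Letting $c\to\infty$, then $z\to0$ and $D\to\infty$, shows that $V(1,c)\uparrow1/4$.

By (10), $uV(u,c)=V(1,cu^{3/2})$, so $u\Phi(u)\to1$. Since $\Phi$ is nonincreasing, it is positive. $\square$

**Proof of Lemma 3.** The Lipschitz condition gives $|p_k-h_1/(k+1)|\le C\int_0^1\mu^k(1-\mu)\,d\mu$. Since each $p_k$ is positive, the claims about $p_k$ and $b_M$ follow.

By Bayes' rule, $g(x)=h(1-x/N)(1-x/N)^M/h_1$ on $[0,N]$, and $g=0$ beyond. As $N\asymp m(M+1)$, this gives both bounds on $g$.

It follows that $\mathbb P(x_1\le x)\ge x/(2m)$ for $x\le\gamma m$. For all $x$, we also have $\mathbb P(x_1>x)\le C(1-x/N)_+^{M+1}\le Ce^{-\gamma x/m}$. These two estimates give the stated tail bound after decreasing $\gamma$.

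For $x\le m^{1/4}$, we have $\mathbb P(x_{(1)}>x)=e^{-x}(1+O(x^2/m))$. For all $x$, this probability is at most $e^{-\gamma x}$. Integrating gives $\mathbb Ex_{(1)}=1+O(1/m)$. The variable $x_{(2)}$ is at most the larger of the minima over two halves of the arms, so $\mathbb Ex_{(2)}^2\le C$.

Finally, the joint density is $m'(m'-1)m^{-2}g(x)g(x')\,\mathbb P(x_1>x')^{m'-2}$, and the last claim follows. $\square$

**Proof of Lemma 4.** Given the history, a draw of a clean arm with $k$ successes succeeds with probability $p_{k+1}/p_k$. Its expected new potential is
$$(p_{k+1}/p_k)\,\psi_{k+1}=\psi_k+1 .$$
Draws of other arms change neither $\Psi_t$ nor $U_t$. Hence $\Psi_t-U_t$ is a martingale started at $0$.

For $k<M$, we have $\psi_{k+1}\le C(k+1)\lambda$ and $1-p_{k+1}/p_k\le C/(k+1)$. So the increments are at most $CM\lambda$ in absolute value, and their conditional variances are at most $CM\lambda^2$.

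Freedman's (1975) inequality states that a martingale started at $0$, with increments bounded by $B$ and total conditional variance at most $v$, leaves $[-z,z]$ with probability at most $2\exp(-z^2/(2v+2Bz))$. Here this bound is at most
$$2\exp\Big(-\frac{\gamma\alpha^2T}{M\lambda^2}\Big)\le2\exp\big(-\gamma\omega^{1/2}/\lambda^2\big)=O(n^{-2}).$$

The count in part 2 is binomial with mean $h_1K/b_M\ge\gamma\omega$. By the Chernoff bound, part 2 fails with probability at most $2e^{-\gamma\omega^{1/2}}=O(n^{-2})$. $\square$

## Appendix B: Lemmas for Upper Bound

**Proof of Lemma 5.** Choose, in this order and independently of $c$:

- an integer $A$ with $1/(4A)\le\epsilon$;
- an integer $j_0$ with $\int e_{j_0}\le\epsilon$;
- a number $D$ with $\int_{|\delta|>D}q_{j_0}(\delta)(|\delta|+2A)\,d\delta\le\epsilon$;
- a number $v$, the reciprocal of an integer, with $Dv\le\epsilon$.

Take a test that is $\epsilon$-optimal for $V_D(a,c)$. If it has not stopped by time $A$, stop and report the sign of $W_A$. This adds at most $1/(4A)$ to the risk. Rounding $\tau$ up to a multiple of $v$ adds at most $cDv$.

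The posterior of $\delta$ depends only on $(t,W_t)$. By backward induction, some optimal test among those stopping in $\{0,v,\dots,A\}$ therefore uses only the increments of $W$ on this grid. Its loss is bounded, so we can replace its stopping and decision sets by finite unions of boxes at an extra risk of at most $\epsilon$. The resulting *grid test* has risk at most $V(a,c)+3\epsilon+c\epsilon$ on $[-D,D]$.

The procedure $\mathrm{Duel}_c$ orders the two arms at random and runs the pretest $(j_0,\lceil\log_4r\rceil)$. If this is inconclusive, it runs the grid test on fresh blocks of length $v$, using $\sqrt v\,G$ in place of each increment. Eventually $\tau\le2A+1$. By Lemma 10, part 1 holds with
$$\Gamma(\delta)=e_{j_0}(\delta)+q_{j_0}(\delta)(|\delta|+2A).$$

For $\delta>D$, put $\varrho_c=(1+c)\Gamma$. For $0<\delta\le D$, let $\varrho_c(\delta)$ be $(1+c)e_{j_0}(\delta)$ plus the average of the Brownian risks of the grid test at $\pm\delta$. Part 2 follows from (9), because the boundaries of the boxes are null sets, and from the inequality $(\tau_1+\tau_2-a)_+\le\tau_1+(\tau_2-a)_+$.

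Finally, $\int_0^\infty\varrho_c\le V(a,c)+5\epsilon(1+c)$. Replacing $\epsilon$ by $\epsilon/5$ gives part 3. $\square$

**Proof of Lemma 7.** *Part 1.* Elim makes $O(m\ell)$ estimates. By (7), each is inaccurate with probability at most $2e^{-\ell^2}$. Lemma 3 gives $\mathbb P(x_*>\ell^2)\le e^{-\gamma\ell^2}$.

The number of arms with $y_k\le z$ is binomial with mean at most $Cz^2$. Chernoff bounds at $z=\ell,2\ell,4\ell,\dots$ show that the third condition of $\mathcal S$ fails with probability at most $Ce^{-\gamma\ell^2}$.

Thus $\mathbb P(\mathcal S^c)$ is smaller than every power of $1/(mr)$. Since $\mathbb E\max_kx_k^4\le Cm^5$, the Cauchy–Schwarz inequality gives part 1.

*Part 2.* Work on $\mathcal S$, and let $y^*$ be the value of the best input. This arm is never removed, and every survivor of round $j$ has $y\le y^*+4w_j$. Since $w_0\to0$ in each wave, we have $y^*\le2\ell$ in all three waves.

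There are $O(\ell)$ rounds. The first costs at most $1+m/N\le C$. A later round $j$ has at most $C_0(2\ell+4w_{j+1})^2$ arms and costs at most $Ct_j$ per arm. Its total cost is therefore at most $C\ell^2(1+t_j)$. Also $X_i\le C\ell w_0$. This proves the pathwise bounds.

For $z\le1$, let $H(z)$ be the event that two inputs have $y$-values in $[0,3\ell]$ that differ by at most $z$. At least one of these two arms is newly opened. Given the past, the new arms are independent, and their $y$-values have density at most $C\ell/m$ on $[0,3\ell]$. A union bound gives
$$\mathbb P(H(z))\le C\ell^3\phi z .$$

Rounds with $4w_{j+1}>1$ have $t_j\le C\ell^2$, so together they cost $r^{o(1)}$. On $\mathcal S$, any other round $j$ is run only if $H(4w_{j+1})$ holds. Similarly, $X_i>0$ requires $H(4w_0)$. Hence
$$\mathbb E[Z_i\mathbf 1_{\mathcal S}]\le r^{o(1)}\Big(1+\phi\sum_j\sqrt{t_j}\Big),\qquad \mathbb E[X_i\mathbf 1_{\mathcal S}]\le r^{o(1)}\phi w_0^2,$$
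which gives the stated bounds.

*Part 3.* The event requires an arm with $y\le\ell$ and two further arms within $4w_0$ of it. Its probability is at most
$$m^3\cdot\frac{C\ell^2}m\Big(\frac{C\ell w_0}m\Big)^2=r^{-0.8+o(1)}.\qquad\square$$

## Appendix C: Lemmas for Lower Bound

**Proof of Lemma 9.** Fix $A>a$ and cut the procedure off after $\lfloor ANr\rfloor$ draws. On a run that is cut off, the old loss is at least $c(A-a)$ and the new loss is at most $D+c(A-a)$. So the risk grows by a factor of at most $1+D/(c(A-a))$. Since $A$ is arbitrary, it suffices to treat procedures with $\tau\le A$.

Put $\theta=x/N$. Let $\zeta_k$ indicate a failure at draw $k$. Let $\chi_k=-1$ if that draw is from the first arm, and $\chi_k=1$ otherwise. After $\nu=Nr\tau$ draws, the likelihood ratio against $\delta=0$ is $\prod_{k\le\nu}(1+\delta\xi_k)$, where
$$\xi_k=\frac{\chi_k(\zeta_k-\theta)}{(1-\theta)\sqrt{xr}} .$$
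Under $\delta=0$ and given the past, $\xi_k$ has a centered two-point law with variance $1/((1-\theta)Nr)$. For large $N$, it satisfies $|\xi_k|\le(xr)^{-1/2}$. Continue drawing the first arm after stopping, so that $\xi_k$ is defined for all $k\le ANr$.

We use Skorokhod's embedding. Realize $\xi_k$ as $W_{\sigma_k}-W_{\sigma_{k-1}}$, where $W$ has no drift and $\sigma_k$ is the first time at which this increment reaches one of the two possible values. The standard exit-time estimates, conditionally on the past, are
$$\mathbb E(\sigma_k-\sigma_{k-1})=\mathbb E\xi_k^2,\qquad \mathbb E(\sigma_k-\sigma_{k-1})^2\le4\,\mathbb E\xi_k^4 .$$
The fourth moments sum to $O(A/(xr))$. By Doob's inequality,
$$\max_{k\le ANr}\Big(\Big|\sigma_k-\frac k{Nr}\Big|+\Big|\sum_{i\le k}\xi_i^2-\frac k{Nr}\Big|\Big)\to0$$
in probability, uniformly over procedures. So on an event of probability $1-o(1)$, and uniformly in $|\delta|\le D$,
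$$\tau=\sigma_\nu+o(1),\qquad \prod_{k\le\nu}(1+\delta\xi_k)=(1+o(1))\,e^{\delta W_{\sigma_\nu}-\delta^2\sigma_\nu/2}.$$

Define a Brownian test that stops at $\tau'=\min(\sigma_\nu,A+1)$. It uses the decision $d$ if $\sigma_\nu\le A+1$, and the decision $1$ otherwise.

Write both risks as expectations under $\delta=0$. On the event above, the Brownian integrand is at most $1+o(1)$ times the Bernoulli integrand, plus $o(1)\,e^{\delta W_{\tau'}-\delta^2\tau'/2}$. The complement of the event contributes $o(1)$, because the loss is bounded and the Brownian likelihood ratio has second moment at most $e^{D^2(A+1)}$. The Brownian risk is at least $V_D(a,c)$, so the Bernoulli risk is at least $V_D(a,c)-o(1)$. $\square$
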